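\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage,parskip}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{note}{Note}
\newtheorem{alg}{Algorithm}
\newcommand{\cN}{\mathcal{N}}

\title{Arctic Auctions without Balanced Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Klemperer's Arctic Auction, with fixed supplies and no seller costs, is a linear Fisher market in which buyers may keep their money. Vazirani \cite{Vaz25} showed that its equilibria are the optimal solutions of a rational convex program, and that a combinatorial algorithm finds one exactly in polynomial time.

We give a short, self-contained proof of this result. Our algorithm repeats one step: compute a maximum flow and multiply the prices of the overdemanded goods by a fixed factor. Between phases it rolls prices back and shrinks the factor. A single comparison lemma, proved by pigeonhole, bounds both the error and the length of a phase. We need no balanced flows, no perturbation of the input, and no rule for returning money. For $n$ buyers, $m$ goods, integer budgets and integer utilities at most $U$, the algorithm makes $O(n(n\log U+\log(m+n)))$ max-flow computations.
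\end{abstract}

\section{Introduction}

This paper gives a simpler proof of Vazirani's theorem on Arctic Auctions \cite{Vaz25}. The theorem has a structural part: equilibria are captured by a \emph{rational convex program}. It also has an algorithmic part, where nearly all the difficulty lies: an exact equilibrium can be computed by a \emph{combinatorial polynomial-time algorithm}. We prove the first in Theorems~\ref{thm.program} and~\ref{thm.RCP} and the second in Theorem~\ref{thm.time}. The only outside facts we use are the KKT conditions and the textbook theory of maximum flows.

For integer data, our algorithm makes $O(n(n\log U+\log(m+n)))$ max-flow computations, where $n$ and $m$ are the numbers of buyers and goods and $U$ is the largest utility. Rational data are first scaled to integers. The bound in \cite{Vaz25} is $O(n^5(\log n+n\log U+\log M))$, where $M$ is the total budget, and its proof takes the number of goods to be at most $n$. In that range our bound is smaller by a factor of $n^4$ or more.

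\subsection{Product-Mix Auctions}

A product-mix auction \cite{Kle10} sells several substitute goods at once, at competitive prices computed from sealed bids. Klemperer designed the Arctic version \cite{Kle18} for Iceland, where holders of blocked accounts had fixed sums to exchange for other assets. An Arctic bid names a budget and a value for each good. The budget goes to the goods with the best ratio of value to price, and it is refunded if every ratio is below~$1$.

\subsection{From the Fisher market to the Arctic Auction}

In a linear Fisher market all money must be spent. The algorithm of Devanur, Papadimitriou, Saberi and Vazirani \cite{DPSV} raises prices continuously and keeps every buyer on her very best goods. It must therefore stop whenever a new good becomes best, and it uses balanced flows and an $\ell_2$ potential to show that these short steps make enough progress. Refunds add further reasons to stop. The extension in \cite{Vaz25} has five kinds of events and three kinds of phases.

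We let a buyer spend on any good that is within a factor $\theta$ of her best, and we raise prices by the same factor $\theta$. The tolerance absorbs the step, so there is never a reason to stop partway. A refund is just a purchase of one more good, which has price $1$ and unlimited supply.

The analysis rests on Lemma~\ref{lem.compare}, which compares two price vectors. Applied in one order, it shows that prices never exceed their equilibrium values by more than a factor $\theta^{2n+1}$. Applied in the other, it shows that they fall short by at most this factor once all money is placed. So each phase gives the next a starting point within $O(n)$ steps of its goal. When $\theta$ is close enough to $1$, the nearly best goods of each buyer are exactly her best goods at equilibrium, and these determine the equilibrium prices.

\section{Related Works}

The convex program below is a variant of the Eisenberg--Gale program due to Chen, Ye and Zhang \cite{CYZ}. Vazirani \cite{Vaz25} proved that it is rational in the sense of \cite{Vaz12}. Section~\ref{sec.RCP} follows the usual KKT argument, and reads prices off a spanning forest as is customary for Fisher markets \cite{DPSV,Orl10}. We claim no novelty for that section.

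Two later papers give other proofs of the algorithmic theorem. Garg, Taherijam and Vazirani \cite{GTV} adapt Orlin's algorithms \cite{Orl10}, which scale the unit of money, and obtain a weakly and a strongly polynomial algorithm. The weakly polynomial one is the simplest direct proof we know of. It assumes a symbolically perturbed instance, has three price-raising events and three ways of moving money, repairs the flow between scales, and ends with an analysis of abundant edges. None of these is needed here. Baldwin, Klemperer and Lock \cite{BKL} add a cash good and reduce the auction to linear Fisher markets and to linear exchange markets. Their reductions call an exact algorithm for the target market, whose analysis is then part of the proof. Seller costs, which we do not treat, are studied in \cite{Vaz25,GLV,BKL}.

Our method comes from auction algorithms. Raising the prices of an overdemanded set goes back to Demange, Gale and Sotomayor \cite{DGS}, and shrinking a tolerance from phase to phase is Bertsekas's $\epsilon$-scaling \cite{Ber88}. Garg and Kapoor \cite{GK-auction} used multiplicative price steps and nearly best goods to approximate market equilibria; see also \cite{GO}. The closest precedent is their paper \cite{GK-rollback}, which uses bounds on approximate prices to alternate auctions with price roll-backs, and so solves linear Fisher markets exactly. That outline is the one we follow. Counting iterations by watching a vertex that stays unsaturated is familiar from Gabow and Tarjan \cite{GT}. Chen, Jiang and So \cite{CJS} recover exact equilibria from approximate prices in linear and quasi-linear Fisher markets, as our last step does. Our contribution is a max-flow form of this approach that handles refunds at no extra cost, together with its short analysis.

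\section{Preliminaries for Arctic Auctions}

\begin{definition}[\cite{Kle18,Vaz25}]\label{def.arctic}
An \emph{Arctic Auction} has a set $B$ of $n$ buyers and a set $G$ of $m\ge1$ divisible goods, with one unit of each. Buyer $i$ has a rational budget $m_i>0$ and a rational utility $u_{ij}\ge0$ per unit of good $j$. Every good has positive utility for some buyer. If $i$ receives amounts $x_{ij}\ge0$ and a refund $s_i\ge0$, her utility is $\sum_{j\in G}u_{ij}x_{ij}+s_i$.

Positive prices $p$, allocations and refunds form an \emph{equilibrium} if every good is fully sold and each buyer maximizes her utility subject to $\sum_{j\in G}p_jx_{ij}+s_i=m_i$.
\end{definition}

\begin{note}\label{note.int}
Multiplying all budgets and utilities by a common denominator multiplies equilibrium prices and refunds by that number and preserves allocations. The input size grows only polynomially. We therefore assume integer data, and put $U=\max_{i,j}u_{ij}\ge1$ and $M=\sum_i m_i$.
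\end{note}

We treat money as good $0$, setting
\[
G_0=G\cup\{0\},\qquad u_{i0}=1,\qquad x_{i0}=s_i.
\]
A \emph{price vector} is a positive vector $p$ indexed by $G_0$ with $p_0=1$. Inequalities between vectors are coordinatewise.

\begin{definition}
The \emph{maximum bang per buck} of buyer $i$ at prices $p$ is $\alpha_i(p)=\max_{j\in G_0}u_{ij}/p_j\ge1$. For $\theta\ge1$, let
\[
E(p,\theta)=\bigl\{(i,j)\in B\times G_0:\ u_{ij}/p_j\ge\alpha_i(p)/\theta\bigr\}.
\]
We call $j$ a \emph{best good} for $i$ if $(i,j)\in E(p,1)$. Note that $u_{ij}>0$ for every $(i,j)\in E(p,\theta)$.
\end{definition}

A unit of money placed on good $j$ gives buyer $i$ utility $u_{ij}/p_j$. Hence $(p,x)$ is an equilibrium if and only if the payments $f_{ij}=p_jx_{ij}\ge0$ satisfy
\begin{equation}\label{eq.equil}
\sum_{j\in G_0}f_{ij}=m_i\quad(i\in B),\qquad
\sum_{i\in B}f_{ij}=p_j\quad(j\in G),\qquad
f_{ij}>0\ \Rightarrow\ (i,j)\in E(p,1).
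\end{equation}
These conditions include the refund rules. Buyer $i$ gets no refund if $\max_{j\in G}u_{ij}/p_j>1$, gets a full refund if this maximum is below $1$, and may split her budget if it equals $1$.

\section{The Rational Convex Program}\label{sec.RCP}

Write $v_i=\sum_{j\in G_0}u_{ij}x_{ij}$. In our notation the program of \cite{CYZ,Vaz25} is
\begin{equation}\label{eq.program}
\text{maximize }\ \sum_{i\in B}\bigl(m_i\log v_i-x_{i0}\bigr)
\quad\text{subject to}\quad \sum_{i\in B}x_{ij}\le1\ \ (j\in G),\qquad x\ge0.
\end{equation}
The objective is concave and the constraints are linear. So a feasible $x$ with all $v_i>0$ is optimal, with optimal dual variables $(p_j)_{j\in G}$, exactly when the KKT conditions hold. With $p_0=1$, these are:
\begin{enumerate}
\item[(K1)] For $j\in G$: $p_j\ge0$, and $\sum_i x_{ij}=1$ if $p_j>0$.
\item[(K2)] For $i\in B$ and $j\in G_0$: $m_iu_{ij}/v_i\le p_j$, with equality if $x_{ij}>0$.
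\end{enumerate}

\begin{theorem}\label{thm.program}
The optimal primal and dual solutions of \eqref{eq.program} are exactly the equilibria of the Arctic Auction, and an equilibrium exists.
\end{theorem}

\begin{proof}
Assume (K1) and (K2). Each good is valued by someone, so its price is positive by (K2), and it is fully sold by (K1). Multiplying (K2) by $x_{ij}$ and summing over $j$ gives $\sum_jp_jx_{ij}=m_i$. Also, (K2) says that $u_{ij}/p_j\le v_i/m_i$, with equality if $x_{ij}>0$, so $i$ buys only best goods. Thus \eqref{eq.equil} holds. Conversely, \eqref{eq.equil} gives $v_i=\alpha_i(p)m_i>0$, and (K1) and (K2) follow.

For existence, note that $x_{ij}\le1$ for $j\in G$. Each buyer's term in the objective is therefore bounded above, and it tends to $-\infty$ as $x_{i0}\to\infty$ or $v_i\to0$. The maximum is attained by compactness.
\end{proof}

For the rest of the paper, fix an equilibrium with prices $p^*$ and payments $f^*$, and let $E^*=E(p^*,1)$.

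\begin{lemma}\label{lem.tree}
Each $p^*_j$ is at most $U$ and is a fraction with denominator at most $mU^n$. Given $E^*$, a rational equilibrium can be computed in polynomial time, using one max-flow computation.
\end{lemma}

\begin{proof}
Each $j\in G$ is bought by some $i$, so $u_{ij}/p^*_j=\alpha_i(p^*)\ge1$ and $p^*_j\le U$.

Let $C$ be a component of the bipartite graph $(B\cup G_0,E^*)$. It contains a good, since every buyer has an edge. Take a spanning tree of $C$ rooted at a good, and let $\pi(i)$ be the parent of buyer $i$. Give the root the weight $\prod_{i\in C\cap B}u_{i\pi(i)}$, and give a good $j$ with parent $i$ the weight
\[
w_j=w_{\pi(i)}\,u_{ij}/u_{i\pi(i)}.
\]
Each weight is a product of one positive utility per buyer of $C$, so it is an integer in $[1,U^n]$. Since $u_{ij}/p^*_j=u_{i\pi(i)}/p^*_{\pi(i)}$, the prices in $C$ are proportional to the weights. If $0\in C$, then $p^*_j=w_j/w_0$. Otherwise the prices in $C$ add up to the budgets in $C$, by \eqref{eq.equil}, and
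\[
p^*_j=w_j\sum_{i\in C\cap B}m_i\Big/\sum_{l\in C\cap G}w_l.
\]
This computes $p^*$ and bounds its denominators.

At prices $p^*$, system \eqref{eq.equil} is a transportation problem on $E^*$. Buyer $i$ supplies $m_i$, good $j\in G$ demands $p^*_j$, and good $0$ demands $M-\sum_{j\in G}p^*_j$. It has the solution $f^*$, so one max-flow computation finds a rational solution $f$. Put $x_{ij}=f_{ij}/p^*_j$.
\end{proof}

\begin{theorem}\label{thm.RCP}
Program \eqref{eq.program} is a rational convex program: for nonnegative rational parameters, it has a rational optimal solution of polynomial bit size.
\end{theorem}

\begin{proof}
Delete any buyers with zero budget, and then any goods that nobody values, setting their variables to zero. If no goods remain, $x_{i0}=m_i$ is optimal. Otherwise apply Note~\ref{note.int}, Lemma~\ref{lem.tree} and Theorem~\ref{thm.program}.
\end{proof}

\section{An Efficient Scaling Algorithm for the Arctic Auction}

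By Lemma~\ref{lem.tree}, it remains to find $E^*$. Throughout, let
\[
k=2n+1,\qquad \Delta=mU^{n+1}.
\]

\subsection{Flows in the Network $\cN(p,\theta)$}

\begin{definition}
The network $\cN(p,\theta)$ has vertices $B\cup G_0$, a source $s$, a sink $t$, and these edges:
\begin{enumerate}
\item $(s,i)$ of capacity $m_i$, for each $i\in B$;
\item $(i,j)$ of infinite capacity, for each $(i,j)\in E(p,\theta)$;
\item $(j,t)$ of capacity $p_j$, for each $j\in G$, and $(0,t)$ of infinite capacity.
\end{enumerate}
A flow is specified by its payments $f_{ij}$, and $f(j)=\sum_if_{ij}$ is the money paid for good $j$. The flow is \emph{complete} if it saturates every edge $(s,i)$.
\end{definition}

For every $\theta\ge1$, the equilibrium payments $f^*$ form a complete flow in $\cN(p^*,\theta)$.

To \emph{augment} a flow $f$, take its residual network, delete the edges entering $s$ or leaving $t$, compute a maximum flow there, and add it to $f$. The result is a maximum flow, because simple $s$--$t$ paths do not use the deleted edges. Augmenting never reduces the total paid by a buyer or the total paid for a good.

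\subsection{Description of Algorithm \ref{alg.one}}

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\begin{alg}\label{alg.one}
\textbf{Scaling algorithm for the Arctic Auction}

\medskip
\textbf{Initialization.} Set $\theta\leftarrow1+\Delta$, and $p_j\leftarrow U/\Delta$ for all $j\in G$.

\medskip
\textbf{Phases.} While $\theta>1+1/(16k\Delta^2)$:
\begin{enumerate}
\item Compute a maximum flow $f$ in $\cN(p,\theta)$.
\item While $f$ is not complete, perform an \textbf{iteration}:
\begin{enumerate}
\item Let $J$ be the set of goods reachable from $s$ in the residual network of $f$.
\item Set $p_j\leftarrow\theta p_j$ for all $j\in J$.
\item Augment $f$ in the new network $\cN(p,\theta)$.
\end{enumerate}
\item Set $p_j\leftarrow p_j/\theta^k$ for all $j\in G$. Then set $\theta\leftarrow(1+\theta)/2$.
\end{enumerate}

\textbf{Output.} Compute an equilibrium from the edge set $E(p,\theta^{4k})$, as in Lemma~\ref{lem.tree}.
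\end{alg}
\end{minipage}}
\end{center}

The next two lemmas justify the iterations and the output step.

\begin{lemma}\label{lem.iteration}
In every iteration:
\begin{enumerate}
\item[(i)] $0\notin J$, and $f$ is still a feasible flow after the prices rise.
\item[(ii)] Each $j\in J$ satisfies $f(j)\ge p_j/\theta$ from then until Step 3.
\item[(iii)] If buyer $i$ has unspent money in Step 2(a), then $\alpha_i(p)$ falls by exactly the factor $\theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
In Step 2(a) the flow is maximum, so $t$ is not reachable. Hence $0\notin J$, and $f(j)=p_j$ for $j\in J$. Thus $f(j)=p_j/\theta$ just after each rise of $p_j$. Augmenting does not reduce $f(j)$, which proves (ii).

Let $I$ be the set of reachable buyers; it includes every buyer with unspent money. Let $i\in I$, and let $\alpha$ be her maximum bang per buck before the rise. All her edges lead into $J$. So $J$ contains her best goods, and each good outside $J$ gives her a ratio $u_{ij}/p_j<\alpha/\theta$. The rise divides her ratios in $J$ by $\theta$ and leaves the others unchanged. Her new maximum is therefore $\alpha/\theta$, which proves (iii), and all her edges survive.

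A buyer $i\notin I$ pays nothing into $J$, since otherwise she would be reachable along a reverse edge. The goods she pays for keep their prices and $\alpha_i(p)$ does not increase, so the edges she uses survive too. No sink capacity decreases, and (i) follows.
\end{proof}

\begin{lemma}\label{lem.recover}
If $p$ is a price vector with $p\le p^*\le\tau p$, where $\tau^2<1+1/\Delta^2$, then $E(p,\tau)=E^*$.
\end{lemma}

\begin{proof}
Fix $(i,j)$ with $u_{ij}>0$, and let $\rho(p)=\alpha_i(p)p_j/u_{ij}$. Then $(i,j)\in E(p,\tau)$ if and only if $\rho(p)\le\tau$. Passing from $p^*$ to $p$ raises $\alpha_i$ by a factor in $[1,\tau]$ and lowers $p_j$ by a factor in $[1,\tau]$. Hence
\[
\rho(p^*)/\tau\le\rho(p)\le\tau\rho(p^*).
\]
If $(i,j)\in E^*$, then $\rho(p^*)=1$, so $\rho(p)\le\tau$. Otherwise $\rho(p^*)=u_{il}p^*_j/(u_{ij}p^*_l)>1$, where $l$ is a best good for $i$ at $p^*$. By Lemma~\ref{lem.tree}, equilibrium prices have denominators at most $\Delta/U$ and numerators at most $\Delta$. So $\rho(p^*)$ has denominator at most $U\cdot(\Delta/U)\cdot\Delta=\Delta^2$. Therefore $\rho(p^*)\ge1+1/\Delta^2>\tau^2$, and $\rho(p)>\tau$.
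\end{proof}

\section{Proof of Correctness and Running Time}

The following lemma is the heart of the proof. The idea is that if some goods are far more expensive under $p$ than under $q$, relative to all the others, then whoever pays for them under $p$ spends her whole budget on them under $q$. Such buyers have too little money to support the higher prices.

\begin{lemma}[Comparison]\label{lem.compare}
Let $p,q$ be price vectors and let $\theta>1$. Suppose that $\cN(p,\theta)$ has a flow $f$ with $f(j)\ge p_j/\theta$ whenever $p_j>q_j$, and that $\cN(q,\theta)$ has a complete flow $g$. Then $p\le\theta^kq$.
\end{lemma}

\begin{proof}
Put $r_j=p_j/q_j$ and $a_i=\alpha_i(q)/\alpha_i(p)$. When $u_{ij}>0$ we have $r_j=(u_{ij}/q_j)/(u_{ij}/p_j)$, so the definitions of $E(p,\theta)$ and $E(q,\theta)$ give
\begin{equation}\label{eq.ratios}
f_{ij}>0\ \Rightarrow\ a_i\ge r_j/\theta,
\qquad\qquad
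g_{ij}>0\ \Rightarrow\ r_j\ge a_i/\theta.
\end{equation}
The $n+1$ intervals $(c/\theta,\,c\theta]$ with $c=\theta,\theta^3,\dots,\theta^{2n+1}$ are disjoint, so one of them contains none of the $n$ numbers $a_i$. For this $c$, let
\[
H=\{j\in G_0:r_j>c\},\qquad A=\{i\in B:a_i>c/\theta\}=\{i\in B:a_i>c\theta\}.
\]
Since $r_0=1$, we have $0\notin H$. By \eqref{eq.ratios}, under $f$ only buyers in $A$ pay into $H$, and under $g$ buyers in $A$ pay only into $H$. Consequently
\[
\sum_{j\in H}\frac{p_j}{\theta}\ \le\ \sum_{j\in H}f(j)\ \le\ \sum_{i\in A}m_i\ \le\ \sum_{j\in H}g(j)\ \le\ \sum_{j\in H}q_j.
\]
But $p_j/\theta>q_j$ for every $j\in H$, because $c\ge\theta$. So $H$ is empty, that is, $p\le cq\le\theta^kq$.
\end{proof}

\textbf{Invariant:} Before and after every phase, $p\le p^*\le\theta^{4k}p$.

This holds at initialization, since Lemma~\ref{lem.tree} gives $U/\Delta\le p^*_j\le U$, and $\theta>\Delta$.

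\begin{lemma}\label{lem.phase}
If the Invariant holds before a phase, then the phase has at most $5k$ iterations and the Invariant holds after it.
\end{lemma}

\begin{proof}
Let $\bar p\le p^*$ be the prices at the start of the phase. At any time after Step 1 and before Step 3, a good with $p_j>p^*_j$ must have been raised in this phase, so $f(j)\ge p_j/\theta$ by Lemma~\ref{lem.iteration}(ii). Applying Lemma~\ref{lem.compare} to $(p,f)$ and $(p^*,f^*)$ gives
\begin{equation}\label{eq.upper}
p\le\theta^kp^*\le\theta^{5k}\bar p.
\end{equation}
Suppose the phase has an $\ell$-th iteration. Some buyer $i$ has unspent money at its start. Her spending never decreases within the phase, so she also had unspent money in all earlier iterations. By Lemma~\ref{lem.iteration}(iii), after iteration $\ell$ we have $\alpha_i(p)=\alpha_i(\bar p)/\theta^{\ell}$. By \eqref{eq.upper}, $\alpha_i(p)\ge\alpha_i(\bar p)/\theta^{5k}$. Hence $\ell\le5k$.

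When Step 3 is reached, $f$ is complete. Since $f^*(j)=p^*_j$ for all $j\in G$, we may apply Lemma~\ref{lem.compare} with the two pairs exchanged, and obtain $p^*\le\theta^kp$. Together with \eqref{eq.upper}, this shows that the rolled-back prices $p'$ satisfy $p'\le p^*\le\theta^{2k}p'$. The new factor $\theta'=(1+\theta)/2$ has $(\theta')^2\ge\theta$, so the Invariant holds again.
\end{proof}

\begin{theorem}[Correctness and Running Time]\label{thm.time}
For an Arctic Auction with $n$ buyers, $m$ goods, integer budgets and integer utilities at most $U$, Algorithm~\ref{alg.one} outputs an exact equilibrium after
\[
O\bigl(n\,(n\log U+\log(m+n))\bigr)
\]
max-flow computations. Its running time is polynomial in the bit size of the input. By Note~\ref{note.int}, auctions with rational data are also solved in polynomial time.
\end{theorem}

\begin{proof}
After $h$ phases the factor is $\theta_h=1+\Delta/2^h$, so the number of phases is
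\[
T=\lceil\log_2(16k\Delta^3)\rceil=O(n\log U+\log(m+n)).
\]
By Lemma~\ref{lem.phase}, each phase makes at most $5k+1$ max-flow computations, and the Invariant holds after the last one. At that point $\tau=\theta^{4k}$ satisfies
\[
\tau^2\le\Bigl(1+\frac1{16k\Delta^2}\Bigr)^{8k}\le e^{1/(2\Delta^2)}<1+\frac1{\Delta^2}.
\]
So $E(p,\tau)=E^*$ by Lemma~\ref{lem.recover}, and the output is an equilibrium by Lemma~\ref{lem.tree}. The total number of max-flow computations is at most $(10n+6)T+1$.

It remains to bound the sizes of the numbers. During the phases, the price of each $j\in G$ has the form $(U/\Delta)\prod_{h<T}\theta_h^{e_h}$ with integers $-k\le e_h\le5k$. All prices thus have the common denominator
\[
Q=\Delta\prod_{h<T}2^{5kh}(2^h+\Delta)^k,
\]
and both $Q$ and the corresponding numerators have $O(nT^2)$ bits. Measured in units of $1/Q$, all finite capacities are integers, so all flows can be kept integral, and they are at most $MQ$. Hence building each network and computing each maximum flow takes polynomial time. So does the output step, since $\theta^{4k}$ has $O(nT)$ bits.
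\end{proof}

\section{Discussion}

The number of max-flow computations does not depend on the integer budgets, but it does depend on $\log U$. The algorithm is thus weakly polynomial, like that of \cite{Vaz25}. It would be interesting to know whether Lemma~\ref{lem.compare} can also shorten the proof of the strongly polynomial bound in \cite{GTV}.

\end{document}
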